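# How Short Can a HiGrad Thread Be? A Square-Root Threshold for Inference on Gradient Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The HiGrad procedure of Su and Zhu runs stochastic gradient descent on a tree and converts the disagreement among its threads into a confidence interval. Its theory covers trees of fixed shape, in which every thread uses a constant fraction of the $N$ data points. This paper determines how far the thread length $L$ can be reduced. Under the original regularity assumptions, asymptotically efficient inference is possible if and only if $L/\sqrt N\to\infty$. Above this threshold, HiGrad on a binary tree with doubling segment lengths attains exact asymptotic coverage and the length of the known-variance interval. At or below it, every procedure that queries gradients along a tree fails on some fixed strongly convex problem, even in one dimension and even if all gradients are pooled at the end. We also show that HiGrad needs its hierarchy to reach the threshold: with $K$ levels of splitting, the shortest possible thread length is $N^{1/2+\Theta(3^{-K})}$.

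## 1. Introduction

Stochastic gradient descent (SGD) minimizes $f(\theta)=\mathbb E f(\theta,Z)$ through the recursion
$$\theta_j=\theta_{j-1}-\gamma_j\,g(\theta_{j-1},Z_j),$$
where $g$ is an unbiased gradient and each data point is used once. The average of $N$ iterates is asymptotically normal (Polyak and Juditsky, 1992). A confidence interval, however, also requires a standard error, and the $N$ updates must be carried out one after another.

HiGrad (Su and Zhu, 2023) obtains a standard error by repeatedly splitting the SGD path. The result is a tree, whose root-to-leaf paths are called threads. Branches do not communicate after they separate, so with enough workers the running time is governed by the thread length $L$. Su and Zhu prove asymptotically exact coverage when the number of threads is fixed and $L\asymp N$. They observe that additional threads shorten the interval but may leave each thread too short, and they ask how the method is best parallelized.

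We give three results on this trade-off, all under their two regularity assumptions.

1. **Threads of any length $L\gg\sqrt N$ suffice.** On a suitable binary tree, the unmodified HiGrad interval is valid and asymptotically as short as if the variance were known (Theorem 1). For comparison, the default four-thread interval is about 32% longer at the 90% level.
2. **No procedure can use threads of length $O(\sqrt N)$.** This holds for every tree, every update rule and every way of combining the gradients (Theorem 2).
3. **Every bounded number of levels falls polynomially short.** With $K$ levels, the best exponent of $N$ in the HiGrad thread length lies between $1/(2-3^{-K})$ and $(1+3^{-K})/2$. The second value is exact for the class of step sizes $j^{-1+o(1)}$ (Theorem 3).

These results connect inference for SGD with one-shot distributed estimation. On the inferential side, Chen et al. (2020) use batch means from one long path, Zhu et al. (2024) form $t$-intervals from a small number of independent runs, and He and Lam (2024) establish optimality of $t$-intervals for a fixed number of model evaluations. On the distributed side, the scale $\sqrt N$ is familiar for particular estimators. Zhang et al. (2013) show that averaging local empirical risk minimizers tolerates $O(\sqrt N)$ machines, and that bias correction tolerates more under stronger smoothness. Chen et al. (2022) obtain this scale for divide-and-conquer SGD, given a consistent starting point and light-tailed covariates, and show that the bias of that estimator makes it necessary. Theorem 1 requires neither of these two conditions and also validates the standard error. Theorem 2 shows that, with gradient access and a Lipschitz Hessian, no bias correction can cross the threshold.

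Our class of procedures is the forest case of the graph oracle model of Woodworth et al. (2018). Woodworth et al. (2021) prove minimax lower bounds for intermittent communication in that model. Their hard problems change with the budget and have growing dimension, and their bound for Lipschitz Hessians concerns zero-respecting algorithms. Such bounds do not rule out a limit theorem for every fixed problem, which is the guarantee HiGrad offers. Closest in spirit to our lower bound is an observation of Salehkaleybar et al. (2021), made for messages of limited bit length: a one-shot method must learn the gradient throughout the region that a single machine cannot resolve. To our knowledge, neither the fixed-problem threshold nor the dependence on the number of levels has been established before.

Section 2 presents the threshold and sketches its proof. Section 3 treats a fixed number of levels, and Section 4 discusses what remains open. Full proofs are in the appendices.

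## 2. HiGrad with Short Threads

### 2.1 Problem statement

Let $f$ be a convex function on $\mathbb R^d$ with minimizer $\theta^*$. The data are i.i.d. copies of $Z$, and $\mathbb E g(\theta,Z)=\nabla f(\theta)$. Write $\epsilon=g(\theta,Z)-\nabla f(\theta)$. We call the problem *regular* if it satisfies the two assumptions of Su and Zhu (2023).

**Assumption 1.** The gradient $\nabla f$ is Lipschitz. The Hessian exists near $\theta^*$, the matrix $H=\nabla^2f(\theta^*)$ is positive definite, and $\|\nabla^2f(\theta)-H\|\le C\|\theta-\theta^*\|$ near $\theta^*$.

**Assumption 2.** With $V=\mathbb E_{\theta^*}\epsilon\epsilon^\top$, we have $\|\mathbb E_\theta\epsilon\epsilon^\top-V\|\le C(\|\theta-\theta^*\|+\|\theta-\theta^*\|^2)$ for all $\theta$. For some $p>2$, the moment $\mathbb E_\theta\|\epsilon\|^p$ is bounded near $\theta^*$.

The target is a linear predictor $\mu^*=x^\top\theta^*$ with
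$$\sigma^2=x^\top H^{-1}VH^{-1}x>0.$$
We call positive step sizes *admissible* if
$$\gamma_j\ \text{is nonincreasing},\qquad a_j:=j\gamma_j\ \text{is nondecreasing and unbounded},\qquad \sum_j\gamma_j^2<\infty .$$
Examples are $c_1(j+c_2)^{-\beta}$ with $1/2<\beta<1$ and $c_2\ge0$, and $\log^2(j+7)/j$. The problem, the step sizes and the starting point $\theta_0$ stay fixed as $N\to\infty$. Only the tree changes.

### 2.2 The tree and its interval

A HiGrad tree is specified by branching numbers $B_1,\dots,B_K\ge2$ and segment lengths $n_0,\dots,n_K\ge1$. Level 0 is a single segment of $n_0$ nodes. Each segment at level $k-1$ is followed by $B_k$ segments of $n_k$ nodes. Put
$$T_k=B_1\cdots B_k,\qquad L_k=n_0+\dots+n_k,\qquad N=\sum_{k=0}^KT_kn_k,$$
with $T_0=1$. There are $T=T_K$ threads, each of length $L=L_K$.

A node $v$ has depth $\ell(v)\in\{1,\dots,L\}$, parent $v^-$ and its own data point $Z_v$. Abbreviating $\gamma_{\ell(v)}$ to $\gamma_v$, the update is
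$$\theta_v=\theta_{v^-}-\gamma_v\,g(\theta_{v^-},Z_v),$$
where $\theta_{v^-}=\theta_0$ at depth one.

We use the optimal weights $w_k=T_kn_k/N$ of Su and Zhu throughout. For a thread $t$, let $\bar\theta^{t,k}$ be the average iterate in its level-$k$ segment, and set $\mu^t=\sum_kw_k\,x^\top\bar\theta^{t,k}$. Let $\boldsymbol\mu$ be the vector of these $T$ numbers and $\bar\mu$ their mean. Let $\Sigma_{t,t'}$ be the sum of $w_k^2N/n_k$ over the levels that $t$ and $t'$ share. The HiGrad interval at level $1-\alpha$ is $\bar\mu\pm t_{T-1,1-\alpha/2}\,\mathrm{SE}$, where
$$\mathrm{SE}^2=\frac{\mathbf 1^\top\Sigma\mathbf 1\;(\boldsymbol\mu-\bar\mu\mathbf 1)^\top\Sigma^{-1}(\boldsymbol\mu-\bar\mu\mathbf 1)}{T^2(T-1)}.$$

The *doubling tree* has $B_k=2$ and $n_k=2^kn_0$. It satisfies
$$L=(2T-1)n_0,\qquad N=\frac{4T^2-1}{3}\,n_0,\qquad n_0\le \frac{L^2}{N}\le 3n_0. \tag{1}$$
For this tree, $L/\sqrt N\to\infty$ therefore means only that the root segment grows, however slowly.

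### 2.3 Coverage and length

Call a sequence of intervals *efficient* if, on every regular problem and from every starting point, the center $\bar\mu$ and the length satisfy
$$\sqrt N(\bar\mu-\mu^*)\Rightarrow\mathcal N(0,\sigma^2),\qquad \sqrt N\cdot\text{length}\to 2z_{1-\alpha/2}\,\sigma\quad\text{in probability}.$$
Here $z_{1-\alpha/2}$ is the normal quantile. The coverage probability of such intervals tends to $1-\alpha$.

**Theorem 1 (Short threads suffice).** *With admissible step sizes, HiGrad on doubling trees is efficient whenever*
$$T\to\infty\qquad\text{and}\qquad\sqrt N\,\gamma_L\to0 .$$
*Moreover, let $\bar L_N/\sqrt N\to\infty$. Then there are admissible step sizes and doubling trees satisfying both conditions that use $(1-o(1))N$ of $N$ available data points and have $L\le\bar L_N$ for all large $N$.*

For $\gamma_j\asymp j^{-\beta}$, the second condition reads $L\gg N^{1/(2\beta)}$. Approaching $\sqrt N$ calls for a slowly growing $a_j$.

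### 2.4 Optimality

A *forest procedure* of size $N$ and thread length $L$ operates on a rooted forest with $N$ nodes and at most $L$ nodes on any root-to-leaf path. All nodes share a random seed that is independent of the data. Node $v$ chooses a point $q_v$ as a measurable function of the seed and of the gradients observed at its proper ancestors. It then observes $g(q_v,Z_v)$. The output is an arbitrary measurable function of the seed and all $N$ gradients.

This class contains HiGrad with any weights, asymmetric trees, independent runs, restarts, momentum, adaptive step sizes and extrapolation. Memory and computation are unrestricted.

**Theorem 2 (Shorter threads fail).** *Fix $d\ge1$ and a unit vector $x$. Let $\hat\mu_N$ be the outputs of forest procedures of size $N$ and thread length $L_N$, with*
$$\liminf_{N\to\infty}L_N/\sqrt N<\infty .$$
*For all $A,\eta>0$, there is an objective $f$, not depending on $N$, with the following properties. Its Hessian is Lipschitz, satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$, and equals $I$ at $\theta^*$. Under $g(\theta,Z)=\nabla f(\theta)+Z$ with $Z\sim\mathcal N(0,I)$,*
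$$\liminf_{N\to\infty}\mathbb P\big(\sqrt N\,|\hat\mu_N-\mu^*|\le A\big)\le\eta. \tag{2}$$
*If $\liminf L_N/\sqrt N=0$, a single such $f$ makes the left side of (2) zero for every $A$.*

All of these problems are regular and have $\sigma=1$. Theorems 1 and 2 thus give the threshold.

**Corollary.** *Efficient forest procedures with thread length at most $\bar L_N$ exist if and only if $\bar L_N/\sqrt N\to\infty$.*

**Remark.** Widening the interval by a constant factor does not help. Suppose that on all these problems the length is at most $A/\sqrt N$ with limiting probability at least $1-\eta$. Such an $A$ exists whenever the rescaled length has a limit law determined by $\sigma$, as it does for the usual $t$-intervals. Applying (2) to the midpoint gives a fixed problem on which the lower limit of the coverage is at most $2\eta$.

### 2.5 Proof sketch

Theorem 1 follows from a criterion for general growing trees. Sums over $v$ run over nodes.

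**Proposition 1.** *Let the step sizes be admissible. Suppose that $n_0\to\infty$, $T\to\infty$, $L_k\ge2L_{k-1}$ for $1\le k\le K$, and*

- *(a) $\sum_v\gamma_v=o(\sqrt N)$;*
- *(b) $\sum_{k=1}^KT_kB_k/\gamma_{L_{k-1}}=o(N)$;*
- *(c) $\sum_{k=1}^KT_k\big(\sum_{L_{k-1}<j\le L_k}\gamma_j^2\big)^{p/2}\to0$ for every $p>2$;*
- *(d) $\max_k\log B_k=o(a_{n_0})$.*

*Then HiGrad is efficient.*

Condition (a) controls the bias caused by the varying curvature of $f$. Condition (b) controls the error at a split, which all children inherit. Condition (c) keeps every thread in the region where $f$ is strongly convex. Condition (d) gives each segment time to forget its starting point before the next split.

The original analysis rests on a joint central limit theorem for finitely many segments. For a growing tree we use an exact analysis of variance instead. Put $\Delta_v=\theta_v-\theta^*$. For a segment $s$ at level $k$, let $S_s$ be the sum of $x^\top\Delta_v$ over $s$ and all segments descending from it. Let $N_k$ be the number of terms in this sum. Denote the root segment by $\varnothing$, the children of $s$ by $s1,s2,\dots$, and the mean of the numbers $S_{si}$ by $\bar S_s$.

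**Lemma 1.** *We have $\bar\mu-\mu^*=S_\varnothing/N$ and*
$$N\,\mathrm{SE}^2=\frac1{T-1}\sum_{k=1}^K\frac1{N_k}\sum_{s\text{ at level }k-1}\ \sum_{i=1}^{B_k}(S_{si}-\bar S_s)^2. \tag{3}$$

Under (a)–(d), the contrasts in (3) are close to martingale sums, and a law of large numbers gives $N\,\mathrm{SE}^2\to\sigma^2$.

For Theorem 2, note that one thread can locate $\theta^*$ only to within $L^{-1/2}$. Its queries fall within distance $h$ of $\theta^*$ with probability $O((h^2L)^{d/2})$. A Lipschitz Hessian nevertheless allows us to move the minimizer by order $h^2$ while changing $f$ only in that ball. We take $h^2$ to be a small multiple of $N^{-1/2}$ and the Lipschitz constant to be large. When $L=O(\sqrt N)$, the minimizer then moves by many standard errors, and too few queries see the change. Nesting such changes at infinitely many scales produces one fixed objective.

## 3. Configuring the Number of Levels

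Near the threshold, the doubling tree has order $\log N$ levels. One might hope to replace them with a single wide split. Conditions (b) and (c) suggest why this fails. A late split copies a long-lasting error into too many threads. An early split exposes many threads to large steps, and one of them is thrown far from $\theta^*$. The next theorem shows that both obstructions are real.

**Theorem 3 (A fixed number of levels).** *Fix $K\ge1$ and put $t_k=(1-3^{-k})/2$.*

*(i) Take $\gamma_j=\log^2(j+7)/j$. Given $N$ available data points, set*
$$B_k=\lceil N^{3^{-k}}\rceil,\qquad L_{k-1}=\lceil N^{t_k}\rceil\qquad(1\le k\le K),$$
*and make $n_K$ as large as the data allow. Then HiGrad is efficient, and $L=(1+o(1))N^{(1+3^{-K})/2}$.*

*(ii) Take any admissible step sizes and any sequence of HiGrad trees with this $K$ and with $N\to\infty$. Suppose that $\sqrt N(\bar\mu-\mu^*)=O_{\mathbb P}(1)$ on every regular one-dimensional problem. Then*
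$$\liminf\frac{\log L}{\log N}\ge\frac1{2-3^{-K}} .$$
*If $\gamma_j=j^{-1+o(1)}$, the right side can be replaced by $(1+3^{-K})/2$.*

| $K$ | 1 | 2 | 3 | $K\to\infty$ |
|---|---|---|---|---|
| Lower bound for all admissible steps | $3/5$ | $9/17$ | $27/53$ | $1/2$ |
| Attained, and optimal for steps $j^{-1+o(1)}$ | $2/3$ | $5/9$ | $14/27$ | $1/2$ |

*Table 1: Exponent of $N$ in the thread length.*

The best exponent thus exceeds $1/2$ by an amount between $3^{-K}/4$ and $3^{-K}/2$. In particular, each additional level gives a strict polynomial improvement. This effect is invisible for trees of fixed shape, where the limiting behavior of the interval depends on the tree only through $T$.

## 4. Discussion and Future Work

Under the assumptions for which it was introduced, HiGrad can be parallelized as far as any forest procedure, and it needs an unbounded number of levels to get there.

The two lower bounds have different scopes. Theorem 2 covers all methods that learn about $f$ through one gradient per data point and whose branches do not communicate before the end. It does not cover methods that pool raw data or evaluate one sample at several points. Theorem 3(ii) concerns HiGrad with the weights and step sizes of Section 2. Its proof uses noise with barely more than two moments and an objective of linear growth, both of which the assumptions permit. Burn-in, gradient clipping or lighter tails may reduce the number of levels needed.

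We have not determined the exact exponent in Theorem 3 over all admissible step sizes. It would also be useful to have finite-sample coverage bounds for the doubling tree, since the results here are asymptotic and the dimension is fixed.

## Appendix A. Proofs of the Upper Bounds

Constants $c,C>0$ may depend on the problem and the step sizes, but not on the tree. We use three standard facts about martingale differences $X_i$.

- **(M1)** For $p\ge2$, $\mathbb E\max_n\|\sum_{i\le n}X_i\|^p\le C\big(\sum_i(\mathbb E\|X_i\|^p)^{2/p}\big)^{p/2}$. This combines the inequalities of Doob, Burkholder and Minkowski (Hall and Heyde, 1980, Chapter 2).
- **(M2)** For $1\le q\le2$, $\mathbb E|\sum_iX_i|^q\le2\sum_i\mathbb E|X_i|^q$ (von Bahr and Esseen, 1965).
- **(M3)** In a triangular array with rows of length $n\to\infty$, suppose that the $p$th moments are uniformly bounded for some $p>2$ and that the average conditional variance tends to $\sigma^2$ in probability. Then $n^{-1/2}\sum_iX_i\Rightarrow\mathcal N(0,\sigma^2)$ (Hall and Heyde, 1980, Chapter 3).

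On a regular problem, ordinary SGD converges to $\theta^*$ almost surely when $\sum\gamma_j=\infty$ and $\sum\gamma_j^2<\infty$. This consequence of the Robbins–Siegmund theorem is proved in Appendix B.1 of Su and Zhu (2023).

Finally, for admissible steps and finite $u_j\ge0$,
$$u_j\le(1-c\gamma_j)u_{j-1}+C\gamma_j^2\ \text{ for all large }j\quad\Longrightarrow\quad u_j=O(\gamma_j). \tag{4}$$
Indeed, eventually $\gamma_{j-1}/\gamma_j\le j/(j-1)\le1+c\gamma_j/2$, and then $u_j/\gamma_j\le\max\{u_{j-1}/\gamma_{j-1},\,2C/c\}$.

### A.1 Proof of Lemma 1

Let $\mathbf 1_s\in\mathbb R^T$ indicate the threads through segment $s$, and let $Y_s=\sum_{v\in s}x^\top\Delta_v$. With inner sums over the segments at level $k$,
$$\boldsymbol\mu-\mu^*\mathbf 1=\sum_k\frac{T_k}N\sum_sY_s\mathbf 1_s,\qquad \Sigma=\sum_k\frac{T_k^2n_k}N\sum_s\mathbf 1_s\mathbf 1_s^\top .$$
A level-$k$ segment lies on $T/T_k$ threads. Hence $\bar\mu-\mu^*=S_\varnothing/N$ and $\Sigma\mathbf 1=T\mathbf 1$.

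Take $s$ at level $k-1$ and a unit vector $c\in\mathbb R^{B_k}$ whose entries sum to zero. For $y=\sum_ic_i\mathbf 1_{si}$, the same formulas give
$$\Sigma y=\frac{TT_kN_k}{N}\,y,\qquad\|y\|^2=\frac T{T_k},\qquad y^\top\boldsymbol\mu=\frac TN\sum_ic_iS_{si}.$$
Let $s$ range over the non-leaf segments and $c$ over an orthonormal basis of the zero-sum vectors. This yields $T-1$ orthogonal eigenvectors, all orthogonal to $\mathbf 1$. Each contributes $(\sum_ic_iS_{si})^2/(NN_k)$ to $(\boldsymbol\mu-\bar\mu\mathbf 1)^\top\Sigma^{-1}(\boldsymbol\mu-\bar\mu\mathbf 1)$. Summing and using $\mathbf 1^\top\Sigma\mathbf 1=T^2$ proves (3). ∎

### A.2 Linearization on a tree

Write $v\succeq u$ if $v$ equals or descends from $u$. Let $\epsilon_v$ be the gradient noise at $v$, and put $r_v=\nabla f(\theta_{v^-})-H\Delta_{v^-}$. Then
$$\Delta_v=(I-\gamma_vH)\Delta_{v^-}-\gamma_v(\epsilon_v+r_v).$$
For a node $u$ at depth $\ell$, define the tree analogue of the weights of Polyak and Juditsky (1992):
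$$G_u=G_\ell=\gamma_\ell\sum_{v\succeq u}\ \prod_{i=\ell+1}^{\ell(v)}(I-\gamma_iH).$$
Unrolling the recursion gives, on any HiGrad tree,
$$\sum_{v\succeq u}\Delta_v=\gamma_u^{-1}G_u(I-\gamma_uH)\Delta_{u^-}-\sum_{v\succeq u}G_v(\epsilon_v+r_v). \tag{5}$$

From here through Section A.4, assume the hypotheses of Proposition 1. Since $n_k\ge L_k/2$ and $B_k\ge2$,
$$N\le TL\le2N,\qquad N_k\ge\frac N{2T_k},\qquad\sum_kT_k\le2T,\qquad n_0=o(N). \tag{6}$$

**Lemma 2.** *For every sufficiently large fixed $j_0$,*
$$\sum_{\ell(v)>j_0}\|G_v-H^{-1}\|^2=o(N),\qquad\sum_{\ell(v)>j_0}\gamma_v\|G_v\|=o(\sqrt N).$$

*Proof.* Diagonalizing $H$, we may treat it as a scalar $\lambda>0$. Take $j_0$ so that $\lambda\gamma_\ell\le1$ and $\lambda a_\ell\ge4$ for $\ell>j_0$. For such $\ell$, put
$$e_\ell=\lambda G_\ell-1,\qquad\kappa_\ell=\gamma_\ell/\gamma_{\ell+1}-1,\qquad\pi_\ell=1+\kappa_\ell-\lambda\gamma_\ell .$$
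Admissibility gives $0\le\kappa_\ell\le1/\ell=\gamma_\ell/a_\ell$, and so $0\le\pi_\ell\le1-\lambda\gamma_\ell/2$. If a node at depth $\ell<L$ has $b$ children, then $G_\ell=\gamma_\ell+b\pi_\ell G_{\ell+1}$. Equivalently,
$$e_\ell=\kappa_\ell+\pi_\ell\,(b-1+b\,e_{\ell+1}). \tag{7}$$
Inside a segment $b=1$, so
$$|e_\ell|\le\frac{\lambda\gamma_\ell}2\cdot\frac2{\lambda a_\ell}+\Big(1-\frac{\lambda\gamma_\ell}2\Big)|e_{\ell+1}| .$$
Iterating from the end of the segment shows that, for $\ell>j_0$ in level $k$,
$$|e_\ell|\le\frac2{\lambda a_\ell}+|e_{L_k}|\exp\{-\lambda\gamma_{L_k}(L_k-\ell)/2\}. \tag{8}$$

We claim that $|e_{L_k}|\le2B_{k+1}$ for all $k$ when $N$ is large, where $B_{K+1}=1$. This holds for $k=K$ because $e_L=\lambda\gamma_L-1$. Suppose it holds for some $k\ge1$. Since $n_k-1\ge L_k/4$, (8) and (d) give
$$|e_{L_{k-1}+1}|\le\tfrac12+2B_{k+1}\exp(-\lambda a_{n_0}/8)\le1 .$$
Then (7) gives $|e_{L_{k-1}}|\le2B_k$, which proves the claim.

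Squaring (8) and summing over nodes bounds the first sum in the lemma by
$$C\Big(n_0+\frac N{a_{n_0}^2}+\sum_{k=1}^K\frac{T_kB_k}{\gamma_{L_{k-1}}}+\frac{TL}{a_L}\Big).$$
This is $o(N)$ by (b) and (6).

For the second sum, the last term of (8) is bounded when $\ell\le L_k/2$, by (d). When $\ell>L_k/2$, we have $\gamma_\ell\le2\gamma_{L_k}$, and summing the geometric series contributes at most $CT_kB_{k+1}$ at level $k$. The second sum is therefore at most $C(\sum_v\gamma_v+T)$. Since $\sum_v\gamma_v\ge Tn_K\gamma_L\ge Ta_L/2$, condition (a) finishes the proof. ∎

### A.3 No thread escapes

Let $\Lambda$ be the Lipschitz constant of $\nabla f$. Choose $\rho,\lambda_0>0$ and $p\in(2,4]$ such that, for $\|y\|\le\rho$,
$$y^\top\nabla f(\theta^*+y)\ge\lambda_0\|y\|^2,\qquad\|\nabla f(\theta^*+y)-Hy\|\le C\|y\|^2,\qquad\mathbb E_{\theta^*+y}\|\epsilon\|^p\le C .$$
Take $j_0$ so large that Lemma 2 applies and $\gamma_{j_0}\le\lambda_0/\Lambda^2$. Then, for $j>j_0$ and $\|y\|\le\rho$,
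$$\|y-\gamma_j\nabla f(\theta^*+y)\|^2\le(1-\lambda_0\gamma_j)\|y\|^2. \tag{9}$$
For $\ell(v)>j_0$, let $J_v$ indicate that $\|\Delta_u\|\le\rho$ for every proper ancestor $u$ of $v$ with $\ell(u)\ge j_0$.

**Lemma 3.** *We have $\mathbb E J_v\|\Delta_{v^-}\|^2\le C\gamma_v$, where $C$ may depend on $j_0$. Moreover,*
$$\lim_{j_0\to\infty}\ \liminf_{N\to\infty}\ \mathbb P(J_v=1\text{ for all }v)=1 .$$

*Proof.* Each thread has the law of ordinary SGD, and $J_v$ is nonincreasing along it. Index a thread by depth and put $u_j=\mathbb E J_{j+1}\|\Delta_j\|^2$. By (9), $u_j\le(1-\lambda_0\gamma_j)u_{j-1}+C\gamma_j^2$. The first claim follows from (4) and $\gamma_j\le2\gamma_{j+1}$.

For the second claim, almost sure convergence shows that all root iterates of depth at least $j_0$ lie within $\rho/2$ of $\theta^*$, with probability tending to one as $j_0\to\infty$, uniformly in $N$.

Now consider a segment $v_1,\dots,v_n$ at level $k\ge1$, with parent node $v_0$. Put
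$$M_i=\sum_{l\le i}\gamma_{v_l}J_{v_l}\epsilon_{v_l},\qquad\zeta=\frac{\rho}{4(1+2\Lambda/\lambda_0)} .$$
By (M1), Markov's inequality and (c), with probability tending to one we have $\max_i\|M_i\|\le\zeta$ on all such segments simultaneously. Work on this event.

Suppose $J_{v_1}=1$ and $\|\Delta_{v_0}\|\le\rho/2$, and set $y_i=\Delta_{v_i}+M_i$. As long as $J_{v_i}=1$ and $\|y_{i-1}\|\le\rho$, we have
$$y_i=y_{i-1}-\gamma_{v_i}\nabla f(\theta^*+y_{i-1}-M_{i-1}),$$
and (9) gives $\|y_i\|\le(1-\lambda_0\gamma_{v_i}/2)\|y_{i-1}\|+\gamma_{v_i}\Lambda\zeta$. By induction, both conditions persist throughout the segment, and
$$\|\Delta_{v_i}\|\le\|y_i\|+\zeta\le\frac\rho2\prod_{l\le i}\Big(1-\frac{\lambda_0\gamma_{v_l}}2\Big)+\frac\rho4 .$$
At $i=n$ the product is at most $\exp(-\lambda_0a_{n_0}/4)$, which is below $1/2$ for large $N$. So the segment stays within $\rho$ of $\theta^*$ and ends within $\rho/2$. Induction over the levels completes the proof. ∎

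### A.4 Proof of Proposition 1

Fix $j_0$ and reveal the data in depth-first order. For $\ell(v)>j_0$, define
$$\begin{aligned}
\xi_v&=-x^\top H^{-1}\{J_v\epsilon_v+(1-J_v)\,g(\theta^*,Z_v)\},\\
\eta_v&=-J_v\,x^\top(G_v-H^{-1})\epsilon_v,\\
\omega_v&=-J_v\,x^\top G_vr_v .
\end{aligned}$$
When $J_v=1$, these sum to $-x^\top G_v(\epsilon_v+r_v)$. Both $\xi$ and $\eta$ are martingale difference sequences. Lemmas 2 and 3 give
$$\sum_v\mathbb E\eta_v^2=o(N),\qquad\sum_v\mathbb E|\omega_v|=o(\sqrt N). \tag{10}$$
Assumption 2 and Lemma 3 give
$$\mathbb E|\xi_v|^p\le C,\qquad\mathbb E\big|\mathbb E(\xi_v^2\mid\text{past})-\sigma^2\big|\le C\sqrt{\gamma_v}. \tag{11}$$

**The center.** Apply (5) to the node at depth $j_0+1$. Its first term is $o_{\mathbb P}(\sqrt N)$, because $\|G_{j_0+1}\|=o(\sqrt N)$ by Lemma 2. The first $j_0$ iterates contribute $O_{\mathbb P}(1)$. On the event that all $J_v=1$, (10) therefore gives
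$$S_\varnothing=\sum_v\xi_v+o_{\mathbb P}(\sqrt N).$$
By (11), (6) and (M3), $N^{-1/2}\sum_v\xi_v\Rightarrow\mathcal N(0,\sigma^2)$.

**The standard error.** For an array $y=(y_v)$, let $y(s)$ be its sum over the subtree beginning with segment $s$. Let $|y|_*^2$ be the right side of (3) with $y(s)$ in place of $S_s$. Then $|\cdot|_*$ is a seminorm.

The first term of (5) is the same for sibling segments, so it cancels in (3). Hence $\sqrt N\,\mathrm{SE}=|\xi+\eta+\omega|_*$ when all $J_v=1$. By (6),
$$|y|_*^2\le\frac2{(T-1)N}\sum_{k=1}^KT_k\sum_{s\text{ at level }k}y(s)^2 .$$
Thus $\mathbb E|\eta|_*^2\le CN^{-1}\sum_v\mathbb E\eta_v^2$ and $|\omega|_*^2\le CN^{-1}(\sum_v|\omega_v|)^2$. By (10), both seminorms tend to zero in probability.

It remains to treat
$$(T-1)|\xi|_*^2=\sum_{k=1}^K\Bigg[\sum_{s\text{ at level }k}\frac{\xi(s)^2}{N_k}-\sum_{s\text{ at level }k-1}\frac{\big(\sum_i\xi(si)\big)^2}{B_kN_k}\Bigg].$$
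Each of the two sums in brackets has the form $\sum_{i=1}^nX_i^2$, with $n=T_k$ or $n=T_{k-1}$. Here $X_i$ is the sum of $\xi$ over the $i$th of $n$ disjoint intervals of the depth-first order, divided by the square root of the interval's size. All nodes involved have depth greater than $n_0$.

By (M1), $\mathbb E|X_i|^p\le C$. By (11), the conditional mean of $X_i^2$ given the data preceding its interval is within $C\sqrt{\gamma_{n_0}}$ of $\sigma^2$ in $L^1$. Applying (M2) with $q=p/2$ to the conditionally centered squares gives
$$\mathbb E\Big|\sum_{i=1}^nX_i^2-n\sigma^2\Big|\le C\big(n\sqrt{\gamma_{n_0}}+n^{2/p}\big).$$
The $T_k$ grow at least geometrically, so these errors sum over $k$ to $O(T\sqrt{\gamma_{n_0}}+T^{2/p})=o(T)$. The main terms sum to $\sigma^2\sum_k(T_k-T_{k-1})=\sigma^2(T-1)$. Hence $|\xi|_*\to\sigma$ in probability.

Letting $j_0\to\infty$ and using Lemma 3, we obtain $\sqrt N(\bar\mu-\mu^*)\Rightarrow\mathcal N(0,\sigma^2)$ and $\sqrt N\,\mathrm{SE}\to\sigma$ in probability. Since $T\to\infty$, the Student quantile tends to the normal quantile. ∎

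### A.5 Proof of Theorem 1

By (1), $a_L^2/n_0\le3N\gamma_L^2\to0$. In particular $n_0\to\infty$, which gives (d). Also $L_k\ge2L_{k-1}$. For $k\ge1$ we have $n_k/2\le L_{k-1}\le n_k$, so every step at level $k$ is at most $2a_L/n_k$. The sums in (a), (b) and (c) are therefore at most
$$\Big(n_0\sum_j\gamma_j^2\Big)^{1/2}+4Ta_L,\qquad\frac{2N}{a_{n_0}},\qquad\Big(\frac{4a_L^2}{n_0}\Big)^{p/2}\sum_{k\ge1}2^{k(1-p/2)},$$
respectively. Since $\sqrt N\ge T\sqrt{n_0}$ and $T\to\infty$, all three conditions hold, and Proposition 1 applies.

For the second statement, put
$$W_N=\big\lfloor\min\{\bar L_N^2/(15N),\ \sqrt N\}\big\rfloor,$$
which tends to infinity. Let $K$ be the largest integer with $(4^{K+1}-1)/3\le N/W_N$, and set $n_0=\lfloor3N/(4^{K+1}-1)\rfloor$. Then $K\to\infty$ and $W_N\le n_0\le5W_N$. The tree uses $(1-o(1))N$ points, and (1) gives $L^2\le15W_NN\le\bar L_N^2$.

To choose the steps, let
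$$b_j=\max\Big\{1,\ \inf_{N\ge j}W_N^{1/4}\Big\},\qquad a_1=1,\qquad a_{j+1}=\min\Big\{b_{j+1},\ \frac{j+1}{j}a_j\Big\}.$$
The sequence $b_j$ is nondecreasing and unbounded, and hence so is $a_j$. The steps $\gamma_j=a_j/j$ are nonincreasing and at most $j^{-7/8}$, so they are admissible. Finally, $a_L^2/n_0\le b_N^2/W_N\to0$. By (1), this gives $\sqrt N\gamma_L\to0$. ∎

### A.6 Proof of Theorem 3(i)

We have $t_k-t_{k-1}=3^{-k}$ and $3t_k=1+t_{k-1}$, so $T_k\sim N^{t_k}$. The levels before the last use $o(N)$ points, and rounding $n_K$ discards fewer than $T$. Thus the tree has size $(1-o(1))N$ and $L\sim N^{1-t_K}$. Also $L_k/L_{k-1}\to\infty$ for each $k$.

The sum in (a) is $O(T\log^3N)$, which is $o(\sqrt N)$ because $t_K<1/2$. The $k$th term in (b) is $O(N^{3t_k-t_{k-1}}/\log^2N)=o(N)$. The $k$th term in (c) is $O(N^{t_k(1-p/2)}\log^{2p}N)=o(1)$. Condition (d) holds because $a_{n_0}\asymp\log^2N$. Proposition 1 applies. ∎

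## Appendix B. Proof of Theorem 2

We combine a two-point argument with a gliding-hump construction. Using infinitely many scales to obtain a lower bound at one fixed distribution is a classical device; see Antos et al. (2000) for nonparametric regression. In this appendix, constants $C$ depend only on $d$, and $B(c,R)$ is a closed ball.

Let $P_f$ be the law of the seed and all observed gradients when $g=\nabla f+Z$ and $Z\sim\mathcal N(0,I)$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_f\,\|\,P_{\tilde f})=\frac12\sum_v\mathbb E_f\|\nabla f(q_v)-\nabla\tilde f(q_v)\|^2. \tag{12}$$

Fix a smooth function $\chi$ with $\chi(u)=1$ for $\|u\|\le1/2$ and $\chi(u)=0$ for $\|u\|\ge1$. Define the bump
$$\phi_{c,R,z}(\theta)=\chi\Big(\frac{\theta-c}R\Big)\,z^\top(\theta-c).$$
It is supported in $B(c,R)$, has gradient $z$ on $B(c,R/2)$, and satisfies
$$\|\nabla^i\phi_{c,R,z}\|\le C\|z\|R^{1-i},\qquad i=0,1,2,3. \tag{13}$$
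Its second and third derivatives vanish outside the open shell $R/2<\|\theta-c\|<R$.

### B.1 A thread rarely queries near the minimizer

**Lemma 4.** *Let $f$ be smooth and let $\zeta$ be uniform on $B(0,\tau)$. Run a forest procedure of thread length $L$ on $f-\phi_{c,R,\zeta}$. For every node $v$ and every $h>0$,*
$$\mathbb P(\|q_v-c-\zeta\|\le h)\le Ch^d(\tau^{-2}+L)^{d/2}.$$

*Proof.* The uniform density is at most $C$ times the $\mathcal N(0,\tau^2I)$ density, so it suffices to treat this Gaussian prior. The experiment is well defined for all $\zeta$, whether or not the objective is convex.

A query at $q$ returns $\nabla f(q)-D(q)\zeta+Z$, where $D(q)$ is a known matrix with $\|D(q)\|\le C$ by (13). The query at each ancestor of $v$ depends only on the seed and on earlier observations along the same path. Given the seed and the observations at the proper ancestors $u$ of $v$, the posterior of $\zeta$ is therefore Gaussian with precision
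$$\tau^{-2}I+\sum_uD(q_u)^\top D(q_u)\preceq(\tau^{-2}+CL)I .$$
Its density is at most $C(\tau^{-2}+L)^{d/2}$. Under this conditioning $q_v$ is fixed. Integrating the density over a ball of radius $h$ proves the lemma. ∎

### B.2 The construction

Choose $\omega>\liminf L_N/\sqrt N$ and put $M=8(A+1)/\eta$. Let $Q\ge1$ be a constant to be fixed below. We construct smooth functions $f_k$ and nested balls such that
$$\nabla f_k(\theta)=\theta-c_k\qquad\text{on }B(c_k,R_k). \tag{14}$$
Start with $f_0(\theta)=\|\theta\|^2/2$, $c_0=0$, and a sufficiently small $R_0\le1/4$ depending only on $d$.

Given $f_k$, put $\tau=R_k^2$. For a sample size $N$, put $\varepsilon=M/\sqrt N$ and $h=\sqrt{\varepsilon/Q}$. Choose $N=N^{(k)}$, larger than all earlier choices, such that
$$L_N\le\omega\sqrt N,\qquad\tau^{-2}\le\omega\sqrt N,\qquad Qh\le R_k/4 .$$
Then $\tau+h\le R_k/2$ and $\varepsilon=Qh^2\le h/4$. For $\|\zeta\|\le\tau$ and $0\le t\le\varepsilon$, let $P_{\zeta,t}$ be the law under
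$$f_{\zeta,t}=f_k-\phi_{c_k,R_k,\zeta}-\phi_{c_k+\zeta,\,h,\,tx}.$$
On $B(c_k+\zeta,h/2)$, the gradient of this function is $\theta-(c_k+\zeta+tx)$.

By (12) and (13), for all $t\in[0,\varepsilon]$,
$$\mathrm{KL}(P_{\zeta,0}\,\|\,P_{\zeta,t})\le C\varepsilon^2\sum_vP_{\zeta,0}(\|q_v-c_k-\zeta\|\le h).$$
By Lemma 4, we can fix $\zeta$ so that the right side is at most
$$C\varepsilon^2Nh^d(\omega\sqrt N)^{d/2}=CM^2(M\omega/Q)^{d/2}. \tag{15}$$
Choose $Q$, independently of $k$, so that (15) is at most $\eta^2/8$. By Pinsker's inequality, every $P_{\zeta,t}$ is then within $\eta/4$ of $P_{\zeta,0}$ in total variation.

Let $E_t$ be the event $|\hat\mu_N-x^\top(c_k+\zeta)-t|\le(A+1)/\sqrt N$. By Fubini's theorem,
$$\frac1\varepsilon\int_0^\varepsilon P_{\zeta,0}(E_t)\,dt\le\frac{2(A+1)}{\varepsilon\sqrt N}=\frac\eta4 .$$
Hence some $t$ has $P_{\zeta,t}(E_t)\le\eta/2$. Set
$$f_{k+1}=f_{\zeta,t},\qquad c_{k+1}=c_k+\zeta+tx,\qquad R_{k+1}=\min\{h/4,\,1/N\}.$$
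Then $B(c_{k+1},R_{k+1})\subset B(c_k+\zeta,h/2)$, so (14) holds at $k+1$. Moreover, for $N=N^{(k)}$,
$$P_{f_{k+1}}\big(\sqrt N|\hat\mu_N-x^\top c_{k+1}|\le A+1\big)\le\eta/2. \tag{16}$$

### B.3 Passing to the limit

Each bump is supported in the inner ball of the preceding one, so all the shells are disjoint. By (13), the two bumps added to $f_k$ have Hessians of norm at most $CR_k$ and third derivatives of norm at most $CQ$. We choose $R_0$ so that $CR_0\le1/2$.

Since $R_{k+1}\le R_k/16$, the functions $f_k$ and their first two derivatives converge uniformly. The limit $f$ satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$, and its Hessian is $CQ$-Lipschitz. The point $\theta^*=\lim c_k$ belongs to every ball in (14). Consequently $\nabla f(\theta^*)=0$ and $\nabla^2f(\theta^*)=I$.

For $N=N^{(k)}$, we have $\|\theta^*-c_{k+1}\|\le1/N$ and
$$\sup_\theta\|\nabla f(\theta)-\nabla f_{k+1}(\theta)\|\le C\sum_{i>k}R_i^2\le C/N .$$
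By (12) and Pinsker's inequality, the laws under $f$ and $f_{k+1}$ at this sample size are within $C/\sqrt N$ in total variation. Now (16) implies (2).

If $\liminf L_N/\sqrt N=0$, take $Q=1$. At stage $k$, use $A=k+1$ and $\eta=1/(k+1)$, and choose $\omega>0$ small enough that (15) is at most $\eta^2/8$. The same construction gives the last assertion of the theorem. ∎

## Appendix C. Proof of Theorem 3(ii)

We use three fixed one-dimensional problems, each with $x=1$ and $g(\theta,Z)=f'(\theta)+Z$. By translation, take $\theta_0=\theta^*=0$. By Lemma 1, the hypothesis says that $S:=\sum_v\theta_v=O_{\mathbb P}(\sqrt N)$ on each of them.

The first two problems have $Z\sim\mathcal N(0,1)$ and $H=1/(4\gamma_1)$. The *quadratic problem* has $f'(\theta)=H\theta$. The *curved problem* has
$$f'(\theta)=H\theta+r(\theta),\qquad r(\theta)=\tfrac H2\big(\sqrt{1+\theta^2}-1\big).$$
Both are regular, with $H/2\le f''\le3H/2$. Along a thread, $\theta_j=\kappa_j\theta_{j-1}-\gamma_jZ_j$, where $\kappa_j$ is determined by $\theta_{j-1}$ and lies in $[1-3H\gamma_j/2,\ 1-H\gamma_j/2]$. Expanding the second and fourth moments gives
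$$\begin{aligned}
\mathbb E\theta_j^2&\ge(1-\gamma_j/\gamma_1)\,\mathbb E\theta_{j-1}^2+\gamma_j^2,\\
(\mathbb E\theta_j^4)^{1/2}&\le(1-H\gamma_j/2)\,(\mathbb E\theta_{j-1}^4)^{1/2}+3\gamma_j^2 .
\end{aligned}$$
By induction and (4), both problems satisfy, for $j\ge1$,
$$\mathbb E\theta_j^2\ge\gamma_1\gamma_j,\qquad\mathbb E\theta_j^4\le C\gamma_j^2. \tag{17}$$

### C.1 Curvature forces small steps

By (5), $S=-\sum_vG_vZ_v$ in the quadratic problem, and $S=-\sum_vG_v\{Z_v+r(\theta_{v^-})\}$ in the curved problem. The deterministic weights $G_v\ge0$ are the same in both. Therefore
$$\sum_vG_v\,r(\theta_{v^-})=O_{\mathbb P}(\sqrt N)$$
in the curved problem, and all terms of this sum are nonnegative.

By (17) and the Paley–Zygmund inequality, $\mathbb P(r(\theta_{v^-})\ge c\gamma_L)\ge c$ whenever $\ell(v)\ge2$. Any weighted average of the indicators of these events has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. Telescoping gives
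$$\sum_{\ell(v)\ge2}HG_v=\sum_v\Big(1-\prod_{i=2}^{\ell(v)}(1-H\gamma_i)\Big)\ge(N-1)H\gamma_2 .$$
Hence $\sum_vG_vr(\theta_{v^-})$ is at least a constant times $N\gamma_L$ with probability bounded away from zero. We conclude that
$$\gamma_L=O(N^{-1/2}). \tag{18}$$

For $1\le k\le K$, put $m_k=\lceil\gamma_1/\gamma_{L_{k-1}}\rceil$. These integers are nondecreasing in $k$, and $m_k\le L_{k-1}$ because $\gamma_j\ge\gamma_1/j$. Pass to a subsequence along which
$$L=N^{\lambda+o(1)},\qquad a_L=N^{\delta+o(1)},\qquad T_k=N^{\tau_k+o(1)},\qquad m_k=N^{\nu_k+o(1)},$$
where $\lambda$ is the lower limit in the theorem. By (18), $0\le\delta\le\lambda-1/2$. If $\gamma_j=j^{-1+o(1)}$, then $\delta=0$. It suffices to prove
$$\lambda\ge1-(1+2\delta)\,t_K. \tag{19}$$
Indeed, $1+2\delta\le2\lambda$ turns (19) into $\lambda\ge1/(2-3^{-K})$, and $\delta=0$ turns it into $\lambda\ge(1+3^{-K})/2$.

Suppose that (19) fails. With $\tau_0=\nu_0=0$, we show by induction on $k\le K$ that
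$$\tau_k\le(1+2\delta)\,t_k\qquad\text{and}\qquad\tau_k\le\nu_k+2\delta. \tag{20}$$
At $k=K$ this gives $\tau_K+\lambda<1$, contradicting $N\le TL$.

The case $k=0$ is immediate. Assume (20) at $k-1$. Since (19) fails, $T_{k-1}L=o(N)$. Put $j=L_{k-1}$ and $m=m_k$, and let $D$ be the number of nodes with depth in $(j,j+2m]$.

### C.2 Shared noise forbids a late split

In the quadratic problem, each $-\theta_v$ is a linear combination of the noises with nonnegative coefficients. Suppose that $v$ has depth in $(j,j+2m]$ and that $u$ is its ancestor at depth $j$. The coefficients of $-\theta_v$ are at least those of $-\theta_u$ multiplied by
$$(1-H\gamma_j)^{2m}\ge4^{-2mH\gamma_j}\ge1/4 .$$
Each of the $T_{k-1}$ nodes at depth $j$ has $D/T_{k-1}$ descendants in this range, and their iterates are nonnegatively correlated. By (17),
$$\operatorname{Var}S\ge\Big(\frac D{4T_{k-1}}\Big)^2\,T_{k-1}\gamma_1\gamma_j .$$
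Since $S$ is Gaussian and $O_{\mathbb P}(\sqrt N)$, its variance is $O(N)$. Thus
$$D^2=O(NT_{k-1}m). \tag{21}$$

As $m\le L$, this gives $D=o(N)$. There are also only $o(N)$ nodes of depth at most $j$. So, for large $N$, at least $N/2$ nodes lie deeper than $j+2m$.

The number of nodes at a given depth is nondecreasing in the depth. At each depth in $(j,j+m]$, it therefore lies between $T_k$ and $D/m$. By (21),
$$2\tau_k\le1+\tau_{k-1}-\nu_k. \tag{22}$$
The induction hypothesis gives $\tau_{k-1}\le\nu_k+2\delta$, so (21) also yields $D/m\le N^{1/2+\delta+o(1)}$. By the symmetry of the tree, every node with depth in $(j,j+m]$ has at least
$$\frac{N/2}{D/m}\ge N^{1/2-\delta-o(1)} \tag{23}$$
descendants.

### C.3 Large gradients forbid an early split

Suppose that $\tau_k>\nu_k+2\delta$. Choose $p>2$ and $\varepsilon>0$ such that
$$\tau_k+\nu_k>p\,(\nu_k+\delta+\varepsilon).$$
The third problem has $f(\theta)=\sqrt{1+\theta^2}$ and symmetric noise with $\mathbb P(|Z|>z)=z^{-p}$ for $z\ge1$. It is regular, since the noise has finite moments of every order below $p$.

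At least $T_km$ nodes have depth in $(j,j+m]$. Since $m\le j$, each of them has step size at least $\gamma_j/2\ge\gamma_1/(2m)$. Independently across these nodes,
$$\mathbb P\big(\gamma_u|Z_u|\ge N^{\delta+\varepsilon}\big)\ge N^{-p(\nu_k+\delta+\varepsilon)-o(1)} .$$
With probability tending to one, this event therefore occurs for some $u$. Reverse the sign of $Z_u$ at the first such node in a fixed order, and let $S'$ be the resulting sum of iterates. The node is selected using only absolute values, so $S'$ has the same law as $S$.

Since $|f'|\le1$, the total drift along any thread, before or after the reversal, is at most
$$\sum_{\ell\le L}\gamma_\ell\le a_L(1+\log L)=N^{\delta+o(1)} .$$
The reversal thus moves the iterates at $u$ and at all its descendants in a common direction, each by at least $2N^{\delta+\varepsilon}-2N^{\delta+o(1)}$. All other iterates are unchanged. By (23),
$$|S-S'|\ge N^{1/2+\varepsilon-o(1)}$$
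with probability tending to one. This is impossible, because $S$ and $S'$ are both $O_{\mathbb P}(\sqrt N)$.

Hence $\tau_k\le\nu_k+2\delta$. Adding this to (22) gives
$$3\tau_k\le1+2\delta+\tau_{k-1}\le(1+2\delta)(1+t_{k-1})=3(1+2\delta)\,t_k .$$
This proves (20) at $k$ and completes the proof. ∎
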